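# CVaR Bounds, Uncertainty Sets and Joint Chance Constraints: Elementary Proofs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen, Sim, Sun and Teo showed that a positively homogeneous upper bound on the expected positive part yields a safe approximation of a linear joint chance constraint. With suitable multipliers, this approximation accepts every solution of the corresponding Bonferroni approximation. We give a short, self-contained proof. We assume that the uncertainty has zero mean, that worst cases are taken over the closed convex hull of its support and, as in the original, that the minima in the individual constraints are attained. The proof uses no extreme points and no prior result on order statistics or conditional value-at-risk (CVaR). It retains the original multipliers, which an example shows cannot in general be replaced. For closed, convex, positively homogeneous bounds, the same starting point and one orthogonal projection give the authors' representation of the CVaR bound by an uncertainty set.

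## 1 Introduction

When the coefficients of a linear optimization model are random, one may ask that its constraints hold together with high probability. This requirement, which goes back to Charnes, Cooper and Symonds [3], has the form

$$
\mathrm P\big(y_i(\tilde{\boldsymbol z})\le 0,\ i\in\mathcal M\big)\ge 1-\epsilon, \tag{1}
$$

where $\mathcal M=\{1,\dots,m\}$, $\epsilon\in(0,1)$, and the $y_i$ are affine functions whose coefficients are the decision variables. The feasible set need not be convex. One therefore looks for a *safe* approximation, that is, a tractable condition that implies (1).

For $m=1$, Nemirovski and Shapiro [11] obtain such a condition from the CVaR measure of Rockafellar and Uryasev [12]. Evaluating CVaR requires an expected positive part, for which Chen and Sim [4] supply computable upper bounds. For $m>1$, the Bonferroni approximation divides $\epsilon$ among the constraints and treats each separately.

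Chen, Sim, Sun and Teo [5] instead bound the CVaR of a weighted maximum of the $y_i$. Their main result, Theorems 6 and 7 of the working paper, says that this approximation is safe and that, for suitable weights, it is at least as good as every Bonferroni allocation. Their Theorem 4 identifies the individual CVaR bound with a worst case over an uncertainty set.

Zymler, Kuhn and Rustem [13] later proved that the optimally weighted worst-case CVaR approximation is exact for ambiguity sets given by two moments. Their result does not concern an arbitrary bound on the expected positive part. Chen, Kuhn and Wiesemann [6] study Wasserstein ambiguity, and Jiang and Chen [7] attach weights to scenarios. Both papers quote the comparison with Bonferroni's inequality from [5]. We know of no other proof of it in the generality of [5].

This paper makes the following simplifications.

1. We prove the main result from the definitions (Theorem 2). Safety follows by averaging one pointwise inequality over the event of violation. This replaces two cited results: the bound of Meilijson and Nádas [9] and the safety of CVaR. In the comparison with Bonferroni's inequality, a one-sentence observation about half-spaces replaces the extreme-point argument of [5, Proposition 1].

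2. For closed, convex, positively homogeneous bounds, we obtain the uncertainty set by a projection (Theorem 1). This removes the pointedness argument, the limiting argument for boundedness and the conic duality theorem used in [5].

3. We prove two accompanying results in a few lines each. The first is the intersection rule for uncertainty sets, for bounds whose domains are subspaces containing the constants. It needs no minimax exchange and no interior point. The second is the positivity of the multipliers.

The original proof of the main result is not long, and our saving lies in its supporting steps. The multipliers and the trial point in the comparison are those of [5]. Example 1 shows that there are instances in which every proof must produce those multipliers, up to a common factor.

Section 2 treats individual constraints, Section 3 treats joint constraints, and Section 4 concludes. The proof of the main theorem uses only Section 2.1.

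**Notations** Let $\mathcal A$ be the space of affine functions on $\Re^N$. Through their coefficients we identify it with the Euclidean space $\Re^{N+1}$. A real number also stands for a constant function. Inside $\mathrm E$ and $\mathrm P$, functions are evaluated at $\tilde{\boldsymbol z}$. We write $x^+=\max\{x,0\}$.

## 2 Individual Chance Constrained Problems

The CVaR of an integrable random variable $X$ is

$$
\rho_{1-\epsilon}(X)=\inf_{\beta\in\Re}\Big\{\beta+\frac1\epsilon\,\mathrm E(X-\beta)^+\Big\}.
$$

Since $(X-\beta)^+/\epsilon\ge X-\beta$, we have $\rho_{1-\epsilon}(X)\ge \mathrm EX$. The following assumption is in force throughout. It is implied by Assumption U of [5].

**Assumption A:** The vector $\tilde{\boldsymbol z}$ has zero mean, and $\mathcal W$ is the smallest closed convex set containing its support.

### 2.1 Bounds and Margins

**Definition 1** *A* bound *is a function $\pi:\mathcal A\to[0,\infty]$ such that $\pi(f)\ge\mathrm Ef^+$ for all $f$. It is* positively homogeneous *if $\pi(0)=0$ and $\pi(kf)=k\pi(f)$ for $k>0$. It is* closed *if it is lower semicontinuous.*

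For a bound $\pi$, the approximation of an individual chance constraint in [5] is $\eta_{1-\epsilon}(f)\le0$, where

$$
\eta_{1-\epsilon}(f)=\inf_{\beta\in\Re}\Big\{\beta+\frac1\epsilon\,\pi(f-\beta)\Big\}. \tag{2}
$$

We call $t\in\Re$ a *margin of $f$ at level $\epsilon$* if

$$
\pi(f+t)\le\epsilon t. \tag{3}
$$

This says that the expression in (2) is nonpositive at $\beta=-t$. For $\pi(f)=\mathrm Ef^+$, this form of the CVaR constraint is familiar from [11] and from the buffered probability of exceedance [8].

**Lemma 1** *Let $\pi$ be a bound. Every margin $t$ of $f$ at level $\epsilon$ satisfies*

$$
0\le t\le-\frac{f(\boldsymbol 0)}{1-\epsilon}.
$$

*If $f$ is positive somewhere on $\mathcal W$, then $\mathrm Ef^+>0$, and every margin of $f$ is positive.*

**Proof :** The two inequalities follow from $\epsilon t\ge\mathrm E(f+t)^+\ge\max\{0,f(\boldsymbol 0)+t\}$. If $\mathrm Ef^+=0$, the closed convex set $\{f\le0\}$ has probability one, so it contains $\mathcal W$. Finally, a margin $t=0$ forces $\mathrm Ef^+=0$. ∎

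**Remark :** In [5], (2) is written as a minimum. A finite infimum is indeed attained whenever $\beta\mapsto\pi(f-\beta)$ is lower semicontinuous. The reason is that the expression in (2) is at least $\beta+(f(\boldsymbol 0)-\beta)^+/\epsilon$, which tends to $+\infty$ as $|\beta|\to\infty$. This covers every closed bound. It also covers every convex, positively homogeneous bound with $\pi(c)=c^+$ on constants, since subadditivity then makes $\beta\mapsto\pi(f-\beta)$ Lipschitz or identically infinite.

### 2.2 From Margins to Uncertainty Sets

The functions that have a margin form a cone, and projecting onto it produces points of the uncertainty set. Dualizing a cone of safe constraints is a known idea; see Ben-Tal, El Ghaoui and Nemirovski [1, Chapter 4], and [2, 10] for the related correspondence with risk measures. Here Lemma 1 supplies the estimates that the idea needs.

**Theorem 1** *(cf. [5, Theorem 4]) Let $\pi$ be a closed, convex, positively homogeneous bound, and define the closed convex set*

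$$
\mathcal U_\pi(\epsilon)=\{\boldsymbol z:\ \epsilon\, g(\boldsymbol z)\le\pi(g)\ \text{ for all } g\in\mathcal A\}.
$$

*Then*

$$
\eta_{1-\epsilon}(f)=\sup_{\boldsymbol z\in\mathcal U_\pi(\epsilon)}f(\boldsymbol z)\qquad\text{for all } f\in\mathcal A. \tag{4}
$$

*If the domain $\{\pi<\infty\}$ is a subspace containing the constants, closedness is automatic and every finite supremum in (4) is attained.*

**Proof :** For $\boldsymbol z\in\mathcal U_\pi(\epsilon)$ and every $\beta$, we have $f(\boldsymbol z)\le\beta+\pi(f-\beta)/\epsilon$. This proves "$\ge$". Adding a constant to $f$ adds it to both sides of (4). It therefore suffices to assume $\eta_{1-\epsilon}(f)>0$ and find $\boldsymbol z\in\mathcal U_\pi(\epsilon)$ with $f(\boldsymbol z)>0$.

Let $\mathcal F$ be the convex cone of functions having a margin at level $\epsilon$. It contains $-1$, with margin $1$, and it does not contain $f$. It is closed, because $\pi$ is closed and, by Lemma 1, the margins of a convergent sequence are bounded. Let $p$ be the point of $\mathcal F$ nearest to $f$. Then $\langle f-p,g\rangle\le0$ for $g\in\mathcal F$, and $\langle f-p,f\rangle=\|f-p\|^2>0$.

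Lemma 1 also gives $g(\boldsymbol 0)\le0$ on $\mathcal F$. Hence, for small $\delta>0$, the linear functional

$$
\ell(g)=\langle f-p,g\rangle+\delta\, g(\boldsymbol 0)
$$

is nonpositive on $\mathcal F$ and positive at $f$. Since $-1\in\mathcal F$, we have $\ell(1)\ge\delta$. A linear functional on $\mathcal A$ that maps $1$ to $1$ is evaluation at a point, so $\ell(g)/\ell(1)=g(\boldsymbol z)$ for some $\boldsymbol z$. In particular, $f(\boldsymbol z)>0$. Whenever $t=\pi(g)/\epsilon$ is finite, it is a margin of $g-t$, and so $g(\boldsymbol z)\le t$. Thus $\boldsymbol z\in\mathcal U_\pi(\epsilon)$.

For the last assertion, the domain consists of the functions whose gradient lies in some subspace $L$. A finite convex function on a subspace is continuous there, so $\pi$ is closed. If $\eta_{1-\epsilon}(f)<\infty$, then $f$ is in the domain. Both $f(\boldsymbol z)$ and membership in $\mathcal U_\pi(\epsilon)$ then depend only on the projection of $\boldsymbol z$ onto $L$. The closed set $\mathcal U_\pi(\epsilon)\cap L$ contains $\boldsymbol 0$. It is bounded, as one sees by taking $g(\boldsymbol z)=\pm\boldsymbol u'\boldsymbol z$ with $\boldsymbol u$ in a basis of $L$. The supremum is therefore attained. ∎

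**Remark :** The last assertion covers every real-valued $\pi$ allowed in [5, Theorem 4], and all the extended-valued bounds listed in [5]. For general extended-valued bounds, the statement in [5] needs the qualifications made above. To see this, let $N=2$ and let $\mathcal W$ be compact.

- Put $\pi(f)=\mathrm Ef^+$ if $f$ is constant or has a positive coefficient of $z_1$, and $\pi(f)=\infty$ otherwise. Then $\eta_{1-\epsilon}(\delta z_1+z_2)$ stays bounded as $\delta\downarrow0$, whereas $\eta_{1-\epsilon}(z_2)=\infty$. No set represents this function, so closedness cannot simply be omitted.
- Put $\pi(f)=(\sup_Cf)^+$, where $C=\{z_2\ge e^{z_1}-R\}$ and $R$ is so large that $C\supseteq\mathcal W$. Then $\eta_{1-\epsilon}(f)=\sup_Cf$, and every representing set lies in $C$. The supremum for $f=-z_2$ is not attained, although $\pi$ is closed.

Chen and Sim [4] combine several bounds by splitting the argument among them. The uncertainty set of the combination can now be read off.

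**Corollary 1** *(cf. [5, Theorem 5]) Let $\pi^1,\dots,\pi^r$ be convex, positively homogeneous bounds whose domains are subspaces containing the constants. Put*

$$
\pi(f)=\inf\Big\{\sum_l\pi^l(f_l):\ \sum_lf_l=f\Big\}.
$$

*Then Theorem 1 applies to $\pi$, and $\mathcal U_\pi(\epsilon)=\bigcap_l\mathcal U_{\pi^l}(\epsilon)$.*

**Proof :** The function $\pi$ is a bound because $(\sum f_l)^+\le\sum f_l^+$. It is convex and positively homogeneous, and its domain is the sum of the given subspaces. A linear functional below $\pi$ is below each $\pi^l$, since $\pi\le\pi^l$. Conversely, one below each $\pi^l$ is below $\pi$, by summation. Apply this to $g\mapsto\epsilon g(\boldsymbol z)$. ∎

## 3 Joint Chance Constrained Problems

Let $\boldsymbol Y=(y_1,\dots,y_m)\in\mathcal A^m$, $\mathcal J\subseteq\mathcal M$ and $\boldsymbol\alpha\in\Re^{\mathcal J}$. Chen, Sim, Sun and Teo consider

$$
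\gamma_{1-\epsilon}(\boldsymbol Y,\boldsymbol\alpha,\mathcal J)=\inf_{\beta\in\Re,\ w\in\mathcal A}\Big\{\beta+\frac1\epsilon\Big(\pi(w-\beta)+\sum_{i\in\mathcal J}\pi(\alpha_iy_i-w)\Big)\Big\} \tag{5}
$$

and replace (1) by the system

$$
\gamma_{1-\epsilon}(\boldsymbol Y,\boldsymbol\alpha,\mathcal J)\le0,\qquad\quad y_i\le0\ \text{ on }\mathcal W\quad(i\notin\mathcal J). \tag{6}
$$

The smallest index set allowed by the second condition is

$$
\mathcal K(\boldsymbol Y)=\{i:\ y_i\text{ is positive somewhere on }\mathcal W\}.
$$

This set appears in the algorithm of [5]. Using it from the outset makes the second condition hold by definition.

**Theorem 2** *([5, Theorems 6 and 7]) Suppose that Assumption A holds and that $\pi$ is a bound.*

**(a)** *For nonempty $\mathcal J$ and any $\boldsymbol\alpha$,*

$$
\rho_{1-\epsilon}\Big(\max_{i\in\mathcal J}\alpha_iy_i(\tilde{\boldsymbol z})\Big)\le\gamma_{1-\epsilon}(\boldsymbol Y,\boldsymbol\alpha,\mathcal J). \tag{7}
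$$

*For any $\mathcal J$ and any $\boldsymbol\alpha>\boldsymbol 0$, the system (6) implies (1).*

**(b)** *Let $\pi$ be positively homogeneous, and let $\epsilon_i>0$ satisfy $\sum_{i\in\mathcal M}\epsilon_i\le\epsilon$. Suppose that $\eta_{1-\epsilon_i}(y_i)\le0$ for all $i$, the infima being attained. Then (6) holds with $\mathcal J=\mathcal K(\boldsymbol Y)$ and some $\boldsymbol\alpha>\boldsymbol 0$.*

**(c)** *Let $\pi$ be convex and positively homogeneous, and let $\mathcal J\neq\emptyset$. Then $\gamma_{1-\epsilon}$ is convex and positively homogeneous in $\boldsymbol Y$ for fixed $\boldsymbol\alpha$, and in $\boldsymbol\alpha$ for fixed $\boldsymbol Y$. If the epigraph of $\pi$ is second-order cone representable and finite infima in (5) are attained, then both of these functions have second-order cone representable epigraphs.*

**Proof : (a)** If $\mathcal J$ is empty, (6) makes all the constraints hold almost surely. Otherwise put $X=\max_{i\in\mathcal J}\alpha_iy_i$. For any $\beta$ and $w$, the identity $\alpha_iy_i=\beta+(w-\beta)+(\alpha_iy_i-w)$ gives

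$$
X\le\beta+S,\qquad S=(w-\beta)^++\sum_{i\in\mathcal J}(\alpha_iy_i-w)^+\ge0. \tag{8}
$$

Hence $(X-\beta)^+\le S$. Since $\beta+\mathrm ES/\epsilon$ is at most the expression in (5), we obtain (7).

Now assume (6) and $\boldsymbol\alpha>\boldsymbol 0$. Up to a null set, some constraint is violated exactly when $X>0$. If $\mathrm P(X>0)\ge\epsilon$, averaging (8) over this event gives

$$
0<\mathrm E(X\mid X>0)\le\beta+\mathrm ES/\epsilon\qquad\text{for all }\beta,w.
$$

Then $\gamma_{1-\epsilon}>0$, contrary to (6).

**(b)** Each $y_i$ has a margin $t_i$ at level $\epsilon_i$. For $i\in\mathcal J=\mathcal K(\boldsymbol Y)$, Lemma 1 gives $t_i>0$. With $\alpha_i=1/t_i$, inequality (3) reads $\pi(\alpha_iy_i+1)\le\epsilon_i$. Taking $\beta=w=-1$ in (5), we get

$$
\gamma_{1-\epsilon}(\boldsymbol Y,\boldsymbol\alpha,\mathcal J)\le-1+\frac1\epsilon\sum_{i\in\mathcal J}\epsilon_i\le0.
$$

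**(c)** Fix either $\boldsymbol Y$ or $\boldsymbol\alpha$. Every argument of $\pi$ in (5) is then linear in the remaining variables, including $\beta$ and $w$. Convexity and homogeneity therefore pass to the infimum. By (7), this infimum is never $-\infty$. Its value at the origin is $0$, by (7) and the choice $\beta=w=0$. When finite infima are attained, $\gamma_{1-\epsilon}\le s$ holds exactly when there are $\beta,w,r_0,r_i$ with

$$
\epsilon\beta+r_0+\sum_{i\in\mathcal J}r_i\le\epsilon s,\qquad\pi(w-\beta)\le r_0,\qquad\pi(\alpha_iy_i-w)\le r_i\quad(i\in\mathcal J).
$$

This is the required representation. ∎

**Remark :** Inequality (8) is the elementary fact behind the bound of [9], and estimating a conditional mean in this way is standard in the theory of CVaR. Used together, they let us prove safety without passing through either result.

**Remark :** Parts (b) and (c) assume no more than [5] does. That paper writes (2) and (5) as minima, and its proofs use the homogeneity and conic representability of $\pi$. Attainment in (2) was discussed in Section 2.1. Attainment in (5) is automatic if $\mathcal J\ne\emptyset$, $\pi$ is closed and $\mathcal W$ has an interior point, the last of which holds under Assumption U.

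To check this, fix $j\in\mathcal J$ and put $g=\alpha_jy_j$. The expression in (5) is at least

$$
\beta+\tfrac1\epsilon\,\mathrm E\big((w-\beta)^++(g-w)^+\big)\ \ge\ \beta+\tfrac1\epsilon\,(g(\boldsymbol 0)-\beta)^+.
$$

On a sublevel set, the right side bounds $\beta$, and the left side then bounds the expectation. Since $|w|\le|\beta|+|g|+(w-\beta)^++(g-w)^+$, it follows that $\mathrm E|w|$ is bounded. By Lemma 1 applied to $\pm w$, the map $w\mapsto\mathrm E|w|$ is a norm on $\mathcal A$. The sublevel sets are thus compact.

### 3.1 The Choice of $\boldsymbol\alpha$

The algorithm of [5] minimizes $\gamma_{1-\epsilon}$ over multipliers in a simplex. For its output to be safe, no multiplier may vanish. This follows directly from (7).

**Corollary 2** *(cf. [5, Proposition 3(b)]) Let $\pi$ be a bound and let $\mathcal J=\mathcal K(\boldsymbol Y)$ be nonempty. If $\boldsymbol\alpha\ge\boldsymbol 0$, $\boldsymbol\alpha\ne\boldsymbol 0$ and $\gamma_{1-\epsilon}(\boldsymbol Y,\boldsymbol\alpha,\mathcal J)\le0$, then $\boldsymbol\alpha>\boldsymbol 0$.*

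**Proof :** Suppose that $\alpha_k=0<\alpha_l$. Then $X=\max_{i\in\mathcal J}\alpha_iy_i\ge\alpha_ly_l^+$. By (7) and Lemma 1, $\gamma_{1-\epsilon}\ge\mathrm EX\ge\alpha_l\mathrm Ey_l^+>0$, a contradiction. ∎

We finish by showing that the choice $\alpha_i=1/t_i$, which we took from [5], cannot in general be changed except by a common factor.

**Example 1** Let $\tilde z$ be uniform on $[-1,1]$, let $\pi(f)=\mathrm Ef^+$, and let $\epsilon=\epsilon_1+\epsilon_2<1$ with $\epsilon_1,\epsilon_2>0$. Put

$$
y_1=z-1+\epsilon_1,\qquad y_2=-z-1+\epsilon_2.
$$

Since $\mathrm E(y_i+\epsilon_i)^+=\epsilon_i^2$, the number $t_i=\epsilon_i$ is a margin of $y_i$ at level $\epsilon_i$. Both functions are positive somewhere on $[-1,1]$, so (6) requires $\mathcal J=\{1,2\}$.

Suppose that (6) holds with $\boldsymbol\alpha>\boldsymbol 0$, and put $X=\max_i\alpha_iy_i$. The infimum defining $\rho_{1-\epsilon}(X)$ is attained, because its objective is continuous and coercive. By (7), there is therefore a $t$ with $\mathrm E(X+t)^+\le\epsilon t$.

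The intervals $A_1=[1-2\epsilon_1,1]$ and $A_2=[-1,-1+2\epsilon_2]$ are separated by a gap. They have probabilities $\epsilon_1$ and $\epsilon_2$, and $y_i$ has mean zero on $A_i$. Hence

$$
R=\sum_{i=1}^2(\alpha_iy_i+t)\mathbf 1_{A_i}
$$

satisfies $R\le(X+t)^+$ and $\mathrm ER=\epsilon t$. It follows that $R$ agrees almost everywhere with the continuous function $(X+t)^+$. As $R$ vanishes in the gap, $\alpha_iy_i+t$ must vanish at the inner endpoint of $A_i$, where $y_i=-\epsilon_i$. Thus $\alpha_i=t/t_i$ for $i=1,2$.

## 4 Conclusion

The joint approximation of Chen, Sim, Sun and Teo rests on two elementary inequalities. Averaging (8) over the event of violation shows that it is safe. For a positively homogeneous bound, dividing (3) by the margin shows that it accepts every Bonferroni solution for which the individual minima are attained. When the bound is also closed and convex, the functions having a margin form a closed convex cone, and a projection onto that cone gives the uncertainty set.
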